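# ORDERS OF CONVERGENCE OF THE EXACT RESTORATION METHOD FOR ANALYTIC EQUALITY-CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The exact restoration method is known to converge at least quadratically, and we ask when it is faster. We consider equality-constrained problems with analytic data, linearly independent constraint gradients and a noncritical multiplier. The R-order exceeds two if and only if an explicit quadratic mapping is nilpotent; otherwise it equals two for almost every nearby starting point. For one constraint with nonzero principal curvatures, we find all the nilpotent cases and the least possible order above two. In four or more variables, this order is $1+\sqrt2$ if the curvatures have the same sign, and the real root of $p^3=2p^2+1$ if they do not. When the number of constraints is unrestricted, the possible orders accumulate at two.

## 1 Introduction

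We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $1\le l<n$. Its feasible set is denoted by $D$, and its Lagrangian by $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. A stationary point $\bar x$ and an associated multiplier $\bar\lambda$ satisfy

$$\frac{\partial L}{\partial x}(\bar x,\bar\lambda)=0,\qquad h(\bar x)=0.$$

The exact restoration method of Izmailov, Kurennoy and Solodov [5, Algorithm 3.1] projects the current point onto $D$, and then computes a stationary point of the Lagrangian on the tangent space at the projection. It is the idealized form of the inexact restoration methods of [6, 2]. In [5] it is interpreted as a perturbation of sequential quadratic programming (SQP), and is shown to inherit the quadratic rate of SQP. That paper also allows bounds on the variables; (1.1) is the case in which they are inactive.

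This analysis shows that restoration does no harm locally. We ask whether it can improve the order of convergence, on which problems, and by how much.

One instance is known. For $f$ a quadratic form and $h(x)=\|x\|^2-1$, exact restoration is the projected Newton method for the symmetric eigenvalue problem, whose order Tapia and Whitley [12] showed to be $1+\sqrt2$. It differs from the cubically convergent Rayleigh quotient iteration, which recomputes the multiplier at the projected point; see [11]. We know of no earlier description of the problems (1.1) on which such a gain occurs.

Section 2 gives a test for the exact order of an analytic iteration. In Section 3 we deduce that the order of exact restoration exceeds two precisely when a certain quadratic mapping is nilpotent. We also give a sufficient condition for order at least $1+\sqrt2$, valid for any number of constraints.

Section 4 treats the case in which $l=1$ and the restriction $S$ of $h''(\bar x)$ to $\ker h'(\bar x)$ is nonsingular, that is, all principal curvatures of $D$ at $\bar x$ are nonzero. We prove that the order is then either exactly two or at least the number $p_*$ in Table 1.

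| Case | $p_*$ is the root in $(2,3)$ of | Value |
|---|---|---|
| $n\ge3$, $S$ definite | $p^2=2p+1$ | $1+\sqrt2\approx2.414$ |
| $n\ge4$, $S$ indefinite | $p^3=2p^2+1$ | $\approx2.206$ |
| $n=2$ | $p^2=p+3$ | $(1+\sqrt{13})/2\approx2.303$ |
| $n=3$, $S$ indefinite | $p^3=p^2+p+3$ | $\approx2.130$ |

*Table 1. The least order above two, for one constraint with nonsingular $S$.*

As a corollary, the result of [12] extends to homogeneous nonlinear eigenvalue problems with nonsingular $S$, together with a matching lower bound on the error for almost every nearby starting point. Section 5 shows that every entry of Table 1 is attained, and that there is no gap above two independent of $l$. Section 6 gives tolerances under which inexact restoration retains the order $1+\sqrt2$.

It remains to fix the assumptions and the terminology. Put

$$T=\ker h'(\bar x),\qquad m=n-l,\qquad H=\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda).$$

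Our standing assumption is the following.

**(A)** The functions $f$ and $h$ are real-analytic near the stationary point $\bar x$, $\operatorname{rank}h'(\bar x)=l$, and the quadratic form of $H$ is nondegenerate on $T$.

The last requirement says that $\bar\lambda$ is noncritical. It follows from the second-order sufficient condition (SOSC), which asks for positive definiteness on $T$.

The R-order of an error sequence $e_k\to0$ is $\liminf_k(-\log e_k)^{1/k}$; cf. [7, Chapter 9]. An iteration has *order at least $p$* if it converges with R-order at least $p$ from every starting point near the solution. It has *order higher than $p$* if it has order at least $p'$ for some $p'>p$. It has *exact order $p$* if it has order at least $p$ and, for Lebesgue almost every starting point near the solution, there are $c_1,c_2>0$ with

$$\exp(-c_1p^k)\le e_k\le\exp(-c_2p^k)\quad\text{for all large }k.$$

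The $k$-fold composition of a mapping $\Psi$ is written $\Psi^k$. We call $\Psi$ *nilpotent* if $\Psi^k\equiv0$ for some $k$.

## 2 Exact orders of analytic iterations

Fix weights $w_1,\dots,w_n\ge1$ and a number $p>1$. The weight of a monomial $u^\alpha$ is $\langle w,\alpha\rangle$. Let $\Phi$ be a real-analytic mapping from a neighbourhood of $0\in\mathbb R^n$ to $\mathbb R^n$. We say that $\Phi$ is *of type $(w,p)$* if, for each $i$, all monomials in the Taylor series of $\Phi_i$ have weight at least $pw_i$. Keeping only the terms of weight exactly $pw_i$ gives a polynomial mapping $\Psi$, the *principal part* of $\Phi$.

Estimating R-orders from below through coupled error inequalities is classical; see [9]. To estimate them from above, we borrow the Green function of complex dynamics [4, 10]. Orders of holomorphic iterations in two variables are studied in depth in [3]. The statement below is in the spirit of these works, and we prove it in the form that we need.

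**Theorem 2.1** *Let $\Phi$ be of type $(w,p)$ with principal part $\Psi$. Then the iteration $u^{k+1}=\Phi(u^k)$ has the following properties at $0$.*

*(a) Its order is at least $p$.*

*(b) If $\Psi^n\equiv0$, its order is higher than $p$. For unit weights and $p=2$, the order is then at least $(2^n+1)^{1/n}$.*

*(c) If $\Psi^n\not\equiv0$, then $\Psi$ is not nilpotent, and the iteration has exact order $p$.*

**Proof.** Extend $\Phi$ holomorphically. Put $|u|_w=\max_i|u_i|^{1/w_i}$ and $\Delta_r=\{u\in\mathbb C^n\mid |u|_w\le r\}$. Near $0$, the ratio of $\log|u|_w$ to $\log\|u\|$ lies between two positive constants, so errors may be measured by $|\cdot|_w$.

By absolute convergence of the Taylor series, there are $M,r>0$ with $Mr<1$ such that

$$M|\Phi(u)|_w\le(M|u|_w)^p\qquad\forall u\in\Delta_r.$$

Thus $|\cdot|_w$ does not increase along the iterates in $\Delta_r$. The functions

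$$g_k(u)=p^{-k}\log\big(M|\Phi^k(u)|_w\big)$$

form a nonincreasing sequence, with limit $g\le\log(Mr)<0$. This proves (a).

Substitution of power series shows that $\Phi^k$ is of type $(w,p^k)$ with principal part $\Psi^k$. Only finitely many monomials have weight below a given bound. Hence, if $\Psi^n\equiv0$, then $\Phi^n$ is of type $(w,(p')^n)$ for some $p'>p$. For unit weights and $p=2$ we can take $(p')^n=2^n+1$. Applying (a) to $\Phi^n$, and using monotonicity of $|u^k|_w$, we obtain (b).

Now let $\Psi^n\not\equiv0$. We first bound $\Psi^k$ from below. Let $r_j$ be the maximal rank of $(\Psi^j)'$ on $\mathbb R^n$. Since $n=r_0\ge r_1\ge\dots\ge r_n\ge1$, there is $j<n$ with $r_{j+1}=r_j$.

Choose $v$ at which $(\Psi^{j+1})'$ has rank $r_j$. By the chain rule and maximality, $\Psi^j$ has constant rank $r_j$ near $\Psi(v)$. It therefore maps a neighbourhood of $\Psi(v)$ onto a manifold of dimension $r_j$, and $\Psi^{j+1}$ is a submersion at $v$ into this manifold. Consequently, there are closed real balls $V$ around $v$ and $V'$ around $\Psi(v)$ with $\Psi^j(V')\subset\Psi^{j+1}(V)$. It follows that

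$$\Psi^k(V')\subset\Psi^{k+1}(V)\qquad\forall k\ge j. \tag{2.1}$$

There is $c\ge1$ such that the maximum modulus on $V$ of any polynomial of degree $d$ is at most $c^d$ times its maximum modulus on $V'$. This is Chebyshev's growth bound, applied on lines through the centre of $V'$. The degree of $\Psi^k$ is at most $\bar wp^k$, where $\bar w=\max_iw_i$. Writing $\mu_k=\max_V\|\Psi^k\|_\infty$, we get from (2.1) that

$$\mu_{k+1}\ge c^{-\bar wp^k}\mu_k\qquad\forall k\ge j.$$

As $\mu_j>0$, this gives $\mu_k\ge\exp(-O(p^k))$. In particular, $\Psi$ is not nilpotent.

Both the number of monomials in $\Psi^k$ and their moduli on $V$ are at most $\exp(O(p^k))$. Hence some coefficient of $\Psi^k$ has modulus at least $\exp(-O(p^k))$. This is also a Taylor coefficient of $\Phi^k$, attached to a monomial of weight at most $\bar wp^k$. Cauchy's inequality now yields a constant $c_0$ such that $\max_{\Delta_{r/2}}g_k\ge-c_0$ for all $k$. The sets $\{u\in\Delta_{r/2}\mid g_k(u)\ge-c_0\}$ are compact, nonempty and nested. Therefore $g(z)\ge-c_0$ for some $z\in\Delta_{r/2}$.

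In the interior of $\Delta_r$, each $g_k$ is subharmonic in each variable, the constant $-\infty$ being allowed. So is the decreasing limit $g$. A subharmonic function on a disc is either identically $-\infty$ or finite outside a Borel polar set, and such a set meets the real line in a set of measure zero [8, Chapter 3].

Hence $g(u_1,z_2,\dots,z_n)$ is finite for almost every real $u_1$ in the relevant interval. For each such $u_1$, the value $g(u_1,u_2,z_3,\dots,z_n)$ is finite for almost every real $u_2$, and so on. By Fubini's theorem, $g$ is finite almost everywhere on $\Delta_r\cap\mathbb R^n$. From every such point, $p^{-k}\log|u^k|_w$ has a finite negative limit. This proves (c). ■

## 3 Exact restoration

By a *restoration mapping* we mean an analytic mapping $P$ from a neighbourhood of $\bar x$ to $D$ that fixes the points of $D$. Its derivative $P'(\bar x)$ is a linear projector onto $T$, and we put $N=\ker P'(\bar x)$.

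The Euclidean projection used in [5] is a restoration mapping with $N=T^\perp$. See [1]; analyticity follows from the implicit function theorem. Allowing a general $P$ makes the setting invariant under affine changes of variables.

**Algorithm 3.1** Fix a restoration mapping $P$. Starting from $(x^0,\lambda^0)$, repeat the following for $k=0,1,\dots$

1. (Feasibility phase.) Put $\pi^k=P(x^k)$.
2. (Optimality phase.) Find a stationary point $x^{k+1}$ and a multiplier $\eta^k$ of
$$\text{minimize}_x\ L(x,\lambda^k)\quad\text{subject to } h'(\pi^k)(x-\pi^k)=0.$$
3. Put $\lambda^{k+1}=\lambda^k+\eta^k$.

Write $F=L(\cdot,\bar\lambda)$, $\pi=\pi^k$, $x=x^{k+1}$, $\delta=\lambda^k-\bar\lambda$ and $\delta^+=\lambda^{k+1}-\bar\lambda$. The optimality phase becomes

$$F'(x)+(h'(x)-h'(\pi))^{\rm T}\delta+(h'(\pi))^{\rm T}\delta^+=0,\qquad h'(\pi)(x-\pi)=0. \tag{3.1}$$

By (A), the Jacobian of (3.1) with respect to $(x,\delta^+)$ is nonsingular at the solution. Thus, for $(\pi,\delta)$ near $(\bar x,0)$, the system has a unique solution near $(\bar x,0)$, and this solution is analytic in $(\pi,\delta)$. It is the one used in step 2, in agreement with the localization condition of [5]. Moreover, the left-hand side of (3.1), as a function of $(x,\delta^+)$, has a local Lipschitz inverse, uniformly in $(\pi,\delta)$.

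We next choose coordinates. Let the columns of $Y$ be a basis of $T$. By (A), there is a unique $n\times l$ matrix $Z$ with

$$h'(\bar x)Z=I,\qquad Y^{\rm T}HZ=0.$$

Define the matrices $A$, $B$, $C$ and $S_j$ by

$$A=Y^{\rm T}HY,\qquad YB=P'(\bar x)Z,\qquad C=Z^{\rm T}HZ,\qquad S_j=Y^{\rm T}h_j''(\bar x)Y.$$

For $t\in\mathbb R^m$ and $\delta\in\mathbb R^l$, put

$$q_j(t)=\tfrac12\langle S_jt,t\rangle,\qquad S(\delta)=\sum_j\delta_jS_j,\qquad G(t)\delta=\sum_j\delta_jZ^{\rm T}h_j''(\bar x)Yt.$$

The quadratic mapping that governs the order is

$$Q(t,\delta)=\big(A^{-1}S(\delta)t+Bq(t),\ \ G(t)\delta-Cq(t)\big). \tag{3.2}$$

We also need the $l\times l$ matrix $E(t)$, quadratic in $t$, given by

$$\langle E(t)\delta,s\rangle=\big\langle\delta,\ \tfrac12h'''(\bar x)[Yt,Yt,Zs]-2h''(\bar x)[Zq(t),Zs]\big\rangle\qquad\forall s\in\mathbb R^l. \tag{3.3}$$

Identify the point $\bar x+Yy+Zs$ with $(y,s)$. In these coordinates,

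$$\bar x=0,\qquad h'(0)=(0\ \ I),\qquad H=\operatorname{diag}(A,C),\qquad P'(0)(y,s)=(y+Bs,0).$$

Locally, $D$ is the graph $s=\varphi(y)$ of an analytic mapping with $\varphi(y)=-q(y)+O(\|y\|^3)$. Writing $\pi^k=(t^k,\varphi(t^k))$ and $u^k=(t^k,\lambda^k-\bar\lambda)$, we can regard Algorithm 3.1 as an analytic iteration $u^{k+1}=\Phi(u^k)$ in $\mathbb R^n$.

**Lemma 3.1** *Under (A), as $u=(t,\delta)\to0$, the solution of (3.1) and the mapping $\Phi$ satisfy*

$$(x,\delta^+)=O(\|t\|\|u\|),\qquad \Phi(u)=Q(u)+O(\|u\|^3). \tag{3.4}$$

*If $C=0$ and $G\equiv0$, then also*

$$\delta^+=E(t)\delta+O(\|u\|^4). \tag{3.5}$$

**Proof.** Expanding $h(0)=0$ around the feasible point $\pi$ gives $h'(\pi)\pi=q(t)+O(\|t\|^3)$. Hence the left-hand side of (3.1) at $(x,\delta^+)=0$ is $O(\|t\|\|u\|)$, and the first estimate follows.

With $x=(y,s)$, system (3.1) now gives, up to terms of order $O(\|u\|^3)$,

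$$Ay=S(\delta)t,\qquad Cs+\delta^+=G(t)\delta,\qquad s=q(t).$$

The first block of $P(x)$ is

$$t^+=y+Bs+O(\|x\|^2)=y+Bs+O(\|u\|^4). \tag{3.6}$$

This proves (3.4).

Let $C=0$ and $G\equiv0$. The last $l$ rows of the first equation in (3.1) read

$$\partial_sF(x)+(\partial_sh(x)-\partial_sh(\pi))^{\rm T}\delta+(\partial_sh(\pi))^{\rm T}\delta^+=0. \tag{3.7}$$

Here $\partial_sF(x)=O(\|x\|^2)=O(\|u\|^4)$. Since $\partial_y\partial_sh(0)=0$, we also have

$$\begin{aligned}
\partial_sh(x)&=I+\partial_s^2h(0)[q(t)]+O(\|u\|^3),\\
\partial_sh(\pi)&=I-\partial_s^2h(0)[q(t)]+\tfrac12\partial_y^2\partial_sh(0)[t,t]+O(\|u\|^3).
\end{aligned}$$

Substitution into (3.7) gives (3.5). ■

The first estimate in (3.4) and the Lipschitz continuity of $P$ imply, for large $k$, that

$$\|u^{k+1}\|\le\|x^k-\bar x\|\le\|(x^k-\bar x,\lambda^k-\bar\lambda)\|\le\|u^{k-1}\|.$$

Also, the mapping $(x^0,\lambda^0)\mapsto u^0$ is a submersion, so preimages of null sets are null. Thus every statement about the order of $\Phi$ holds for both the primal-dual errors and the primal errors of Algorithm 3.1.

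By Lemma 3.1, Theorem 2.1 applies with unit weights, $p=2$ and $\Psi=Q$. This gives the following criterion.

**Theorem 3.1** *Assume (A), and let $Q$ be given by (3.2). If $Q^n\not\equiv0$, then Algorithm 3.1 has exact order two. If $Q^n\equiv0$, which is equivalent to nilpotency of $Q$, then its order is at least $(2^n+1)^{1/n}>2$.*

The first alternative is the generic one. Indeed, for fixed $h'(\bar x)$ and $P'(\bar x)$, the coefficients of $Q^n$ are rational functions of $H$ and $h''(\bar x)$. They do not all vanish identically: if $C=0$, $q(e_1)=e_1$ and $Be_1=e_1$, where $e_1$ denotes a first coordinate vector, then $Q$ fixes $(e_1,0)$. The next theorem describes a class of exceptions.

**Theorem 3.2** *In addition to (A), suppose that*

$$H\nu=0,\qquad h''(\bar x)[\xi,\nu]=0\qquad\forall\,\xi\in T,\ \nu\in N. \tag{3.8}$$

*Then Algorithm 3.1 has order at least $1+\sqrt2$. This order is exact if and only if the mapping $(t,\delta)\mapsto(A^{-1}S(\delta)t,\,E(t)\delta)$ is not nilpotent.*

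**Proof.** Since $N$ is complementary to $T$, condition (3.8) gives $\operatorname{im}Z=N$. Hence $B=0$, $C=0$ and $G\equiv0$.

Put $p=1+\sqrt2$. Give the components of $t$ weight $1$, and those of $\delta$ weight $\sqrt2$. In the expansion (3.4) of $t^+$, the term $A^{-1}S(\delta)t$ has weight $p$, and the remaining monomials have weight at least $3>p$. In (3.5), the term $E(t)\delta$ has weight $2+\sqrt2=p\sqrt2$, and the remaining monomials have weight at least $4>p\sqrt2$. The assertions follow from Theorem 2.1. ■

## 4 Problems with one constraint

In this section $l=1$, and $S=S_1$ is nonsingular. We write $B=b\in\mathbb R^m$, $C=c\in\mathbb R$ and $G(t)=\langle\gamma,t\rangle$. Define

$$K=A^{-1}S,\qquad a=(K^{\rm T})^{-1}\gamma,\qquad R(t)=\langle a,t\rangle Kt+q(t)b.$$

In the variables $t$ and $\varepsilon=\delta-\langle a,t\rangle$, the mapping (3.2) takes the form

$$Q(t,\varepsilon)=\big(\varepsilon Kt+R(t),\ -(c+\langle a,b\rangle)\,q(t)\big). \tag{4.1}$$

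**Proposition 4.1** *Let $l=1$, and let $A$ and $S$ be nonsingular. Then $Q$ is nilpotent if and only if $c=-\langle a,b\rangle$ and the applicable one of the following conditions holds.*

*(i) For $m\ge3$, and for $m=2$ with $S$ definite: $a=0$ and $q(b)=0$.*

*(ii) For $m=1$: $R\equiv0$, that is, $b=-2a$.*

*(iii) For $m=2$ with $S$ indefinite: $R(t)=\chi(t)e$, where $e\ne0$ and $\chi$ is a quadratic form with $\chi(e)=0$.*

**Proof.** A polynomial self-mapping whose Jacobian determinant is not identically zero cannot be nilpotent. Indeed, its image has interior points, so if its $k$th iterate vanishes identically, then so does the preceding one.

If $c+\langle a,b\rangle\ne0$, then $Q$ is the composition of $(t,\delta)\mapsto(\delta t,q(t))$ with an invertible linear mapping. The Jacobian determinant of the former is $-2\delta^{m-1}q(t)\not\equiv0$, so $Q$ is not nilpotent. We may therefore assume that $c=-\langle a,b\rangle$. By (4.1), $Q$ is then nilpotent if and only if $R$ is.

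A mapping $t\mapsto\chi(t)e$, with $\chi$ a quadratic form, is nilpotent if and only if $\chi(e)=0$. This proves sufficiency of (i)–(iii), and necessity when $a=0$ or $m=1$. For the rest of the proof, suppose that $m\ge2$, $a\ne0$, and $R$ is nilpotent.

Put $v=K^{-1}b$ and $\alpha=\langle a,t\rangle$. Then

$$K^{-1}R(t)=\alpha t+q(t)v,\qquad K^{-1}R'(t)=\alpha I+ta^{\rm T}+v(St)^{\rm T}. \tag{4.2}$$

The determinant of the last matrix equals

$$\alpha^{m-2}\det\begin{pmatrix}2\alpha&\langle a,v\rangle\\ 2q(t)&\alpha+\langle Sv,t\rangle\end{pmatrix}.$$

It must vanish identically, so

$$\langle a,t\rangle\langle a+Sv,t\rangle=\langle a,v\rangle\,q(t)\qquad\forall t. \tag{4.3}$$

In particular,

$$\langle a,v\rangle=0\quad\Longrightarrow\quad a=-Sv,\quad v\ne0,\quad q(v)=0. \tag{4.4}$$

Let $m=2$. Then $q$ vanishes on the line $\langle a,t\rangle=0$. This follows from (4.3) if $\langle a,v\rangle\ne0$, and from (4.4) otherwise. Hence $S$ is indefinite, and $q(t)=\alpha\,\ell(t)$ for a linear form $\ell$. Thus $R(t)=\alpha Wt$, where $Wt=Kt+\ell(t)b$. Since $\det R'(t)=2\alpha^2\det W$, the matrix $W$ has rank at most one. Therefore $R(t)=\chi(t)e$, and (iii) holds.

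Let $m\ge3$. We derive a contradiction. The form $q$ is not a product of two linear forms, so (4.3) gives $\langle a,v\rangle=0$. Thus (4.4) applies, and $S$ is indefinite. From (4.2),

$$q(K^{-1}R(t))=\alpha^2q(t)+\alpha q(t)\langle Sv,t\rangle=0.$$

Hence $R$ takes its nonzero values in the cone

$$\Gamma=\{t\ne0\mid q(K^{-1}t)=0\}.$$

This cone is an analytic hypersurface that spans $\mathbb R^m$. Because $m\ge3$, it is either connected or consists of two components exchanged by $t\mapsto-t$. So a homogeneous polynomial that vanishes on a nonempty relatively open subset of $\Gamma$ vanishes on all of $\Gamma$. In particular, every hyperplane through the origin meets $\Gamma$ in a nowhere dense set. We can thus choose $t\in\Gamma$ with

$$\alpha\ne0,\qquad\langle SK^{-1}t,K^{-1}v\rangle\ne0.$$

The second condition says that $v$ is not tangent to $\Gamma$ at $t$.

At this point $R(t)\ne0$, since $\langle a,K^{-1}R(t)\rangle=\alpha^2$. If $R'(t)\xi=0$, then

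$$\alpha\xi+\langle a,\xi\rangle t+\langle St,\xi\rangle v=0.$$

Taking the inner product with $a$ gives $\langle a,\xi\rangle=0$, so $\xi$ is a multiple of $v$. Hence the restriction of $R$ to $\Gamma$ is a local diffeomorphism at $t$, and $R(\Gamma)$ contains a nonempty relatively open subset of $\Gamma$. Consequently, if $R^k$ vanishes on $\Gamma$, so does $R^{k-1}$. Descending to $k=0$ gives the contradiction. ■

**Theorem 4.1** *Assume (A), let $l=1$, and let $S$ be nonsingular. Then Algorithm 3.1 either has exact order two, or has order at least the number $p_*$ in Table 1.*

*Suppose further that $n\ge4$, or that $n=3$ and $S$ is definite. Then the second alternative occurs if and only if there is $\nu\notin T$ such that*

$$H\nu=0,\qquad h''(\bar x)[\xi,\nu]=0\ \ \forall\xi\in T,\qquad h''(\bar x)[P'(\bar x)\nu,P'(\bar x)\nu]=0. \tag{4.5}$$

*In that case the following hold.*

*(a) If $b=0$, the order is at least $1+\sqrt2$, and this order is exact if and only if $E\not\equiv0$.*

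*(b) If $b\ne0$, the order is at least the real root of $p^3=2p^2+1$, and this order is exact if and only if $E(b)\ne0$ and $\langle Sb,Kb\rangle\ne0$.*

**Proof.** A vector $\nu\notin T$ with $H\nu=0$ is a multiple of $Z$. So (4.5) is equivalent to $c=0$, $\gamma=0$ and $q(b)=0$, which is the nilpotency condition of Proposition 4.1(i). By Theorem 3.1, it remains to estimate the order in the nilpotent cases. In all of them, $\Phi$ has the form

$$t^+=\varepsilon Kt+R(t)+O(\|u\|^3),\qquad\varepsilon^+=O(\|u\|^3). \tag{4.6}$$

In case (i) with $b=0$, condition (3.8) holds. The mapping in Theorem 3.2 is $(t,\delta)\mapsto(\delta Kt,\delta E(t))$. It is nilpotent if $E\equiv0$. If $E\not\equiv0$, then almost every $t$ satisfies $E(K^kt)\ne0$ for all $k\ge0$, and the orbit of $(t,1)$ never reaches zero. This proves (a). For definite $S$, the equality $q(b)=0$ forces $b=0$, which gives the first row of Table 1.

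In case (ii), let $p>2$ solve $p(p-1)=3$. Give $t$ weight $1$ and $\varepsilon$ weight $p-1$. By (4.6) with $R\equiv0$, the mapping $\Phi$ is of type $(w,p)$. This gives the third row.

In the remaining cases $R(t)=\chi(t)e$, with $e\ne0$ and $\chi(e)=0$; in case (i) we take $e=b$ and $\chi=q$. Write $t=\tau e+z$ with $z\perp e$, and let $z_0$ be the component of $Ke$ orthogonal to $e$. Give $\tau$ weight $1$, the coordinates of $z$ weight $p-1$, and $\varepsilon$ weight $\omega$, where

$$p(p-1)=1+\omega,\qquad
\omega=\begin{cases}2/(p-1)&\text{in case (i)},\\ 3/p&\text{in case (iii)}.\end{cases}$$

These relations reduce to $p^3=2p^2+1$ and $p^3=p^2+p+3$, respectively. In both cases $2<p<3$ and $1<\omega<2$.

We have $\chi(t)=\tau\chi'(e)z+\chi(z)$. The monomials $\tau z_i$ have weight $p$, and the monomials $z_iz_j$ have weight $2p-2>p$. The monomial $\varepsilon\tau$ has weight $p(p-1)\in(p,3)$, and the monomials $\varepsilon z_i$ are heavier. Hence (4.6) gives

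$$\tau^+=\tau\chi'(e)z+\cdots,\qquad z^+=\varepsilon\tau z_0+\cdots, \tag{4.7}$$

where the dots denote monomials of weight above $p$ and above $p(p-1)$, respectively.

In case (iii), all monomials of $\varepsilon^+$ have weight at least $3=p\omega$. Thus $\Phi$ is of type $(w,p)$, which gives the fourth row.

In case (i), we have $\varepsilon=\delta$, and (3.5) applies. Since $2+\omega=p\omega<4$, it gives

$$\varepsilon^+=E(b)\tau^2\varepsilon+\cdots,$$

where the dots have weight above $p\omega$. Again $\Phi$ is of type $(w,p)$. Together with (a), this gives the second row.

Finally, in this case $\langle Sb,z_0\rangle=\langle Sb,Kb\rangle$, because $q(b)=0$. After one application of the principal part we have $z=\zeta z_0$ with $\zeta\in\mathbb R$, and from then on it acts by

$$(\tau,\zeta,\varepsilon)\mapsto\big(\langle Sb,Kb\rangle\tau\zeta,\ \varepsilon\tau,\ E(b)\tau^2\varepsilon\big).$$

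If both coefficients are nonzero, points with nonzero coordinates never reach zero. If either coefficient vanishes, the third iterate is identically zero. Theorem 2.1 now proves (b). ■

Under the SOSC, the condition $\langle Sb,Kb\rangle\ne0$ in (b) is automatic, since $A^{-1}$ is positive definite. We next consider nonlinear eigenvalue problems, for which restoration is a rescaling.

**Corollary 4.1** *Let $f$ and $g$ be positively homogeneous of degrees $d'$ and $d\ne0$, respectively. Let $h=g-1$ and $P(x)=g(x)^{-1/d}x$. Assume (A), and let $S$ be nonsingular. Then Algorithm 3.1 has exact order $1+\sqrt2$ if $\bar\lambda(d-d')=0$, and exact order two otherwise.*

**Proof.** Euler's identities and stationarity give

$$\langle g'(\bar x),\bar x\rangle=d,\qquad g''(\bar x)\bar x=(d-1)g'(\bar x),\qquad H\bar x=\bar\lambda(d-d')g'(\bar x).$$

Also $P'(\bar x)\bar x=0$. Therefore $Z=\bar x/d$, $b=0$, $\gamma=0$ and $c=\bar\lambda(d-d')/d$. If $c\ne0$, the exact order is two by Proposition 4.1 and Theorem 3.1.

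If $c=0$, then (3.8) holds. Using $g'''(\bar x)[\xi,\xi,\bar x]=(d-2)g''(\bar x)[\xi,\xi]$ in (3.3), we find

$$E(t)=\frac{d-2}{d}\,q(t)-\frac{2(d-1)}{d}\,q(t)=-q(t)\not\equiv0.$$

As in the proof of Theorem 4.1(a), the mapping in Theorem 3.2 is not nilpotent. ■

For $g(x)=\|x\|^d$, the mapping $P$ is the Euclidean projection and $S$ is definite. Thus, for a quartic form on the unit sphere, at a stationary point satisfying (A) with $f(\bar x)\ne0$, the constraint $\|x\|^4=1$ gives exact order $1+\sqrt2$. The constraint $\|x\|^2=1$ gives exact order two.

When $d'=d\ne1$, the gain is due to restoration. Indeed, on the ray $\{(\rho\bar x,\bar\lambda)\mid\rho>0\}$, the SQP iteration is Newton's method for $\rho^d=1$, which has R-order exactly two. Theorem 2.1, applied to the SQP mapping with unit weights and $p=2$, then shows that the primal-dual SQP iteration has exact order two.

## 5 Sharpness, and problems with several constraints

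The examples below are written in the coordinates $(y,s)$, with $\bar x=0$, $\bar\lambda=0$ and $A=I$. In particular, they satisfy the SOSC.

Any prescribed matrix $B$ is obtained by taking for $P$ the projection in the norm $(\|y+Bs\|^2+\|s\|^2)^{1/2}$. In the variables $(y+Bs,s)$ this is the Euclidean projection. Thus all the examples concern the method exactly as stated in [5].

**Example 5.1** Let $l=1$, let $S$ be any nonsingular symmetric matrix, and put

$$f=\tfrac12\|y\|^2,\qquad h=s+q(y)+\|y\|^2s. \tag{5.1}$$

Then $c=0$, $\gamma=0$ and $E(t)=\|t\|^2$. If $n\ge3$ and $S$ is definite, the choice $b=0$ gives exact order $1+\sqrt2$, by Theorem 4.1(a). If $n\ge4$ and $S$ is indefinite, choose $b\ne0$ with $q(b)=0$. By Theorem 4.1(b), the exact order is the real root of $p^3=2p^2+1$. Hence the first two rows of Table 1 are sharp.

**Example 5.2** Let $l=1$. Given $S$, $a$ and $b$, put $\gamma=Sa$, $c=-\langle a,b\rangle$ and

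$$f=\tfrac12\|y\|^2+\tfrac12cs^2,\qquad h=s+q(y)+\langle\gamma,y\rangle s.$$

With $\varphi=\varphi(t)$, the first equation in (3.1) reads

$$\begin{aligned}
y+\big(S(y-t)+(s-\varphi)\gamma\big)\delta+(St+\varphi\gamma)\delta^+&=0,\\
cs+\langle\gamma,y-t\rangle\delta+(1+\langle\gamma,t\rangle)\delta^+&=0.
\end{aligned}$$

Take the inner product of the first line with $a$, and subtract it from the second. This gives

$$\delta^+-\langle a,y+bs\rangle=\langle a,\gamma\rangle\big((s-\varphi)\delta+\varphi\delta^+\big).$$

Using (3.6) and $s-\varphi=2q(t)+O(\|u\|^3)$, we obtain

$$\varepsilon^+=4q(a)\,q(t)\,(\varepsilon+\langle a,t\rangle)+O(\|u\|^4). \tag{5.2}$$

For $n=2$, take $S=1$, $a=1$ and $b=-2$. With the weights used for case (ii) in the proof of Theorem 4.1, the principal part is $(t,\varepsilon)\mapsto(t\varepsilon,t^3)$. It is not nilpotent, so the exact order is $(1+\sqrt{13})/2$.

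For $n=3$, take $q(t)=t_1(t_1+t_2)$, $a=(1,1)$ and $b=(-2,-1)$. Then $R(t)=(t_1+t_2)t_2\,e$ with $e=(1,0)$, so case (iii) applies. By (4.7) and (5.2), the principal part is

$$(t_1,t_2,\varepsilon)\mapsto(t_1t_2,\ \varepsilon t_1,\ 8t_1^3).$$

It is not nilpotent, so the exact order is the real root of $p^3=p^2+p+3$. Hence the last two rows of Table 1 are sharp.

**Example 5.3** Let $m=l\ge2$. Define $f$ and $h$ by (5.1), now with $s\in\mathbb R^l$ and

$$q(t)=(t_2^2,\dots,t_l^2,\ t_1t_l),\qquad B=\operatorname{diag}(1,\dots,1,0).$$

Then $C=0$, $G\equiv0$ and $E(t)=\|t\|^2I$. Let $p=p_l$ be the unique root in $(2,3)$ of

$$p\,(p/2)^{l-1}=1+\omega,\qquad\text{where }\omega=2/(p-1)\in(1,2).$$

Give $t_j$ weight $w_j=(p/2)^{j-1}$, and each $\delta_j$ weight $\omega$.

For $j<l$, the monomial $t_{j+1}^2$ has weight $pw_j<1+\omega$. Every monomial $\delta_it_j$ has weight at least $1+\omega=pw_l<3$, with equality only for $j=1$. Also $2+\omega=p\omega<4$. By Lemma 3.1, $\Phi$ is of type $(w,p)$, with principal part

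$$(t,\delta)\mapsto\big(t_2^2,\dots,t_l^2,\ \delta_lt_1,\ t_1^2\delta\big).$$

This mapping fixes $(1,\dots,1)$, so the exact order is $p_l$. Since $2<p_l<2(3/2)^{1/l}$, these orders accumulate at two.

## 6 Inexact restoration

The order in Theorem 3.2 does not require either phase to be carried out exactly. The tolerances below have the form used in [5, Algorithm 4.1], except that the restored point is compared with $P(x^k)$. Some such requirement is to be expected, since the order depends on the direction of restoration through $B$.

Put $\sigma_k=\|\frac{\partial L}{\partial x}(\pi^k,\lambda^k)\|$, and consider the conditions

$$\begin{aligned}
\|\pi^k-P(x^k)\|&\le M\|h(x^k)\|^{1+\sqrt2},\\
\Big\|\frac{\partial L}{\partial x}(x^{k+1},\lambda^k)+(h'(\pi^k))^{\rm T}(\lambda^{k+1}-\lambda^k)\Big\|&\le M\sigma_k^{2+\sqrt2},\\
\|h'(\pi^k)(x^{k+1}-\pi^k)\|&\le M\sigma_k^2,\\
\|(x^{k+1}-x^k,\lambda^{k+1}-\lambda^k)\|&\le r.
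\end{aligned}\tag{6.1}$$

**Theorem 6.1** *Assume (A) and (3.8), and let $M>0$. Then there is $r>0$ with the following property. For every $(x^0,\lambda^0)$ close enough to $(\bar x,\bar\lambda)$, sequences satisfying (6.1) for all $k$ exist, and each of them converges to $(\bar x,\bar\lambda)$ with R-order at least $1+\sqrt2$.*

**Proof.** Take $r$ so small that, from points near the solution, the last condition in (6.1) keeps the next iterate in the region where the left-hand side of (3.1) has a Lipschitz inverse. Sequences satisfying (6.1) exist, because the iterates of Algorithm 3.1 form one.

Let $p=1+\sqrt2$. In the coordinates of Section 3, write $\pi=\pi^k=(t,s_\pi)$ and $x=x^{k+1}=(y,s)$, and put

$$\rho=\rho_k=\max\big\{\|t\|,\ \|s_\pi\|^{1/2},\ \|\delta\|^{1/\sqrt2}\big\}.$$

All the estimates below are uniform for small $\rho$.

We have $\sigma_k=O(\rho)$, so the two equations in (3.1) hold with errors $O(\rho^{2+\sqrt2})$ and $O(\rho^2)$. Their left-hand side at $(x,\delta^+)=0$ is $O(\rho^2)$. Hence $(x,\delta^+)=O(\rho^2)$.

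As $C=0$ and $G\equiv0$, we have $\partial_sF(x)=O(\rho^4)$, and both $\partial_sh(x)$ and $\partial_sh(\pi)$ equal $I+O(\rho^2)$. The perturbed equation (3.7) therefore gives

$$\delta^+=O(\rho^{2+\sqrt2})=O(\rho^{p\sqrt2}).$$

The first $m$ rows of the perturbed system (3.1) give

$$y=O\big(\|x\|^2+\rho\|\delta\|+\rho\|\delta^+\|+\rho^{2+\sqrt2}\big)=O(\rho^p).$$

Since $B=0$, the first block of $P(x)$ is $y+O(\|x\|^2)=O(\rho^p)$. Since $P(x)\in D$, its second block is $O(\rho^{2p})$. Finally, $h(x)=O(\rho^2)$, so $\pi^{k+1}-P(x)=O(\rho^{2p})$.

Altogether, $\rho_{k+1}=O(\rho_k^p)$. The number $\rho_0$ is small when the starting point is close to the solution. By induction, the iterates stay near the solution, and $\rho_k\to0$ with R-order at least $p$. The assertion follows because $(x^{k+1}-\bar x,\lambda^{k+1}-\bar\lambda)=O(\rho_k^2)$. ■
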